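# A density of states for every Lyapunov gap: exact eigenvalue density of the multichannel Hatano–Nelson wire in the unitary class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$-channel Schrödinger operator with Gaussian white noise in the unitary class, on a ring with an imaginary vector potential $g$. For any $N$, disorder strength $T$ and channel thresholds, we compute the density of eigenvalues in the complex plane, in the limit of a long ring, in terms of determinants of Airy functions. For $g>0$ the density is carried by part of the real axis, by the level curves $\gamma_k=g$ of the Lyapunov exponents, and by $N-1$ two-dimensional regions $\gamma_{k+1}<g<\gamma_k$. In the $k$th region it equals $\partial_En_k$, where $E$ is the real part of the energy and $n_k$ does not depend on $g$. We prove that $\gamma_k-\gamma_{k+1}=\frac T2\partial_E\ln n_k$. The recently found relation between the smallest exponent and the density of states thus has a counterpart for every Lyapunov gap. The $n_k$ solve the two-dimensional Toda field equations in the complex energy.

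---

*Introduction.—* The spectrum of a disordered wire is usually tied to its localization properties only through the Thouless relation, which involves the sum of the positive Lyapunov exponents. More is known for a white noise potential. One channel was solved by Frisch, Lloyd and Halperin [1]. For $N$ channels in the unitary class, Fyodorov and Le Doussal computed the integrated density of states $\nu$ [2], and Fyodorov found the stationary law of the Riccati matrix at complex energy [3]. Grabsch then obtained all the exponents $\gamma_1\ge\dots\ge\gamma_N$ at real energy, and observed that [4]
$$\gamma_N=\tfrac T2\,\partial_E\ln\nu .\tag{1}$$
The other exponents in Ref. [4] are also logarithmic derivatives, but of quantities that have no spectral meaning there. We ask whether they count states too.

They do, and the states belong to the non-Hermitian wire of Hatano and Nelson [5]. For one channel, its eigenvalues lie on the real axis and on the curve where the Lyapunov exponent equals the imaginary vector potential [6,7]. For several channels, the density is the Laplacian of a partial sum of exponents at complex energy. Molinari proved a flux-averaged form of this statement [8], and Sun and Hu formulated it for general lattices, computing the exponents numerically [9]. The explicit multichannel results that we know of concern Cauchy disorder, where averaging just shifts the energy [10], and the $\sigma$-model of thick wires, whose equations were solved at strong field and otherwise numerically [11].

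In this Letter we compute the limiting density for unitary white noise, at any width, disorder strength and field. We show that each gap of the Lyapunov spectrum has its own two-dimensional density of states, related to it as in (1). The derivation builds on the stationary laws of Refs. [3,4], but is self-contained.

*Model and main results.—* On a ring of length $L$, consider
$$\mathcal H_g=-(\partial_x+g)^2+D+W(x),\qquad g\ge0 .\tag{2}$$
Here $W$ is an $N\times N$ Hermitian Gaussian white noise with mean zero and $\langle W_{ij}(x)W_{kl}(x')\rangle=2T\delta_{il}\delta_{jk}\delta(x-x')$, where $T>0$. The constant Hermitian matrix $D$ describes the transverse motion. By unitary invariance we take $D=\mathrm{diag}(d_1,\dots,d_N)$.

Let $z=E+i\eta$, and let $\mathcal M_L(z)$ be the transfer matrix acting on $(\psi,\psi')$ for the equation $-\psi''+(D+W)\psi=z\psi$. The eigenvalues of $\mathcal H_g$ are the zeros of $\det[e^{gL}-\mathcal M_L(z)]$. We denote by $\mu_L$ their counting measure, with multiplicity, divided by $L$.

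The exponents $\gamma_1(z)\ge\dots\ge\gamma_{2N}(z)$ are defined by the almost sure limits
$$\Gamma_k\equiv\gamma_1+\dots+\gamma_k=\lim_{L\to\infty}\frac1L\ln\|\wedge^k\mathcal M_L\| .$$
Since $W$ and its complex conjugate have the same law, $\gamma_k(\bar z)=\gamma_k(z)$. Conservation of the Wronskian between the energies $z$ and $\bar z$ then gives $\gamma_{2N+1-k}=-\gamma_k$. We therefore write formulas for $k\le N$ and $\eta\ge0$, and extend them evenly in $\eta$. We set $\Delta=\partial_E^2+\partial_\eta^2$.

All the results are expressed through one function,
$$\tau(z)=\int_0^\infty\frac{dh}{\sqrt h}\,\omega(h)\,e^{-\frac1T\left(\frac{h^3}{12}+Eh+\frac{\eta^2}{h}\right)} .\tag{3}$$
Here $\omega=\theta_{d_1}*\dots*\theta_{d_N}$ is the convolution of the functions $\theta_d(h)=e^{dh/T}\mathbf 1_{h>0}$. With $\mathcal A(z)=(\mathrm{Ai}-i\,\mathrm{Bi})(-z/T^{2/3})$, it reads
$$\tau(z)=\pi^{3/2}T^{N-5/6}\sum_{j=1}^N\frac{|\mathcal A(z-d_j)|^2}{\prod_{l\ne j}(d_j-d_l)} ,\tag{4}$$
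where a limit is taken if thresholds coincide. For $D=0$, this gives $\tau\propto(-\partial_E)^{N-1}|\mathcal A|^2$. We define $\tau_0=1$ and
$$\tau_k=(-1)^{k(k-1)/2}\det\big[\partial_{\bar z}^{\,i}\partial_z^{\,j}\tau\big]_{0\le i,j<k},\tag{5}$$
using limits from above on the real axis. We prove three statements.

**(i) Exponents.** For $1\le k\le N$ and $\eta\ge0$, we have $\tau_k>0$ and
$$\Gamma_k=-\tfrac T2\,\partial_E\ln\tau_k .\tag{6}$$
For $D=0$, this is the formula of Ref. [4] when $\eta=0$, and that of Refs. [2,3] when $k=N$.

**(ii) Gaps.** For $1\le k\le N-1$ and $\eta>0$, set
$$n_k=\frac T\pi\,\frac{\tau_{k-1}\tau_{k+1}}{\tau_k^2},\qquad\rho_k=\partial_En_k .\tag{7}$$
Then $\rho_k>0$, $\;n_k(E,\eta)=\int_{-\infty}^E\rho_k(E',\eta)\,dE'$, and
$$\gamma_k-\gamma_{k+1}=\tfrac T2\,\partial_E\ln n_k .\tag{8}$$
With the convention $n_0=n_N=0$, these functions solve the Toda field equations
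$$\Delta\ln n_k=\frac{4\pi}T\,(2n_k-n_{k-1}-n_{k+1}).\tag{9}$$

**(iii) Eigenvalues.** For every $g\ge0$ and every continuous $f$ with compact support, $\int f\,d\mu_L\to\int f\,d\mu$ in probability as $L\to\infty$, where
$$
\begin{aligned}
d\mu={}&\sum_{k=1}^{N-1}\mathbf 1_{\gamma_{k+1}<g<\gamma_k}\;\rho_k\,dE\,d\eta\;+\;\sum_{k=1}^N\frac{|\nabla\gamma_k|}{2\pi}\,d\ell_k\\
&+\mathbf 1_{\gamma_N>g}\;\rho_{\rm H}(E)\,\delta(\eta)\,dE\,d\eta .
\end{aligned}\tag{10}
$$
Here $d\ell_k$ is arc length on the non-real part of the level set $\gamma_k=g$. The function $\rho_{\rm H}=\frac1\pi\partial_\eta\Gamma_N(E+i0)$ is the density of states of the Hermitian wire. For every $g>0$, all $N-1$ two-dimensional regions are nonempty.

The densities $\rho_k$ do not depend on $g$. The field only selects which of them is seen at a given $z$. In particular, $n_k$ integrates the $k$th density along a whole half-line, including points where another density is selected.

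For two channels with $D=0$, everything follows from the one-channel characteristic function $\Omega=-T\mathcal A'/\mathcal A$. Equation (5) gives $\tau_1\propto|\mathcal A|^2\,\mathrm{Re}\,\Omega$ and $\tau_2\propto|\mathcal A|^4|\Omega'|^2$, and
$$\rho_1=\frac T{4\pi}\,\partial_E\,\frac{|\Omega'|^2}{(\mathrm{Re}\,\Omega)^2}.\tag{11}$$

*Lyapunov exponents from a process on planes.—* Fix $\eta>0$ and $k\le N$. Collect $k$ independent solutions in an $N\times k$ matrix $\Psi$, and put $\Pi=\Psi'$. The columns of $\mathcal X=\binom\Psi\Pi$ span a $k$-plane in $\mathbb C^{2N}$, which performs a diffusion on the compact Grassmannian. The Hermitian matrix
$$G=\frac{\Pi^\dagger\Psi-\Psi^\dagger\Pi}{2i\eta}\qquad\text{obeys}\qquad\partial_xG=\Psi^\dagger\Psi .\tag{12}$$
The open set $\mathcal D$ of planes with $G>0$ is therefore preserved.

On $\mathcal D$ we use the measure $\lambda$ obtained as the quotient of $(\det G)^{-2N}d\mathcal X$ by the changes of basis $GL_k(\mathbb C)$. Equivalently, $\lambda\propto[\det\mathcal X^\dagger\mathcal X/\det G]^{2N}\sigma$, where $\sigma$ is the uniform measure on the Grassmannian. The matrices
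$$H=\Psi G^{-1}\Psi^\dagger,\qquad K=\Pi G^{-1}\Psi^\dagger,\qquad P=\Pi G^{-1}\Pi^\dagger$$
depend only on the plane, and so does
$$F=\mathrm{Tr}\Big[P-\tfrac12(K+K^\dagger)H+\tfrac13H^3+(E-D)H\Big].\tag{13}$$

We show in the End Matter that
$$p_{\rm st}\propto e^{-F/T}\lambda\tag{14}$$
is a stationary probability measure, with a smooth density relative to $\sigma$. The weight is modeled on those of Ref. [3], which treats $k=N$, and Ref. [4], which treats real energy.

Represent a plane by a unit decomposable $k$-vector $w$. The law of $|v^\dagger w|$ under $\sigma$ is the same for all unit decomposable $v$, and has no atom at zero. Since the density of $p_{\rm st}$ is bounded,
$$\lim_{\varepsilon\to0}\ \sup_v\ p_{\rm st}\big(|v^\dagger w|<\varepsilon\big)=0 .\tag{15}$$

Start the process from $w\sim p_{\rm st}$, independent of $W$. If $v$ is the top right singular vector of $\wedge^k\mathcal M_L$, then $\|\wedge^k\mathcal M_Lw\|\ge\|\wedge^k\mathcal M_L\|\,|v^\dagger w|$. By (15), it follows that $\frac1{2L}\ln\det\mathcal X^\dagger\mathcal X\to\Gamma_k$ in probability. The ratio $\det G/\det\mathcal X^\dagger\mathcal X$ is stationary, so $\frac1{2L}\ln\det G$ has the same limit.

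Now $\partial_x\ln\det G=\mathrm{Tr}\,H=\partial_EF$, and $\lambda$ does not depend on $E$. The ergodic theorem therefore gives
$$\Gamma_k=\tfrac12\langle\mathrm{Tr}\,H\rangle_{\rm st}=-\tfrac T2\,\partial_E\ln\int e^{-F/T}d\lambda .\tag{16}$$

*Determinants and Toda equations.—* Up to a factor independent of $E$, the integral in (16) equals (see End Matter)
$$\mathcal I_k=\int d\Psi\,dM\;e^{-\frac1T\mathrm{Tr}\left[hM^2+\frac{h^3}{12}+Eh-2i\eta M-\Psi^\dagger D\Psi\right]} .\tag{17}$$
Here $h=\Psi^\dagger\Psi$, and $M$ is a $k\times k$ Hermitian matrix. We evaluate this integral in two ways.

First, we integrate over $M$ in the eigenbasis of $h$, and pass to the singular values of $\Psi$. This gives
$$\mathcal I_k\propto\int_{\mathbb R_+^k}d^kh\;I_D(h)\prod_{i<j}\frac{(h_i-h_j)^2}{h_i+h_j}\prod_ih_i^{N-k-\frac12}e^{-\frac1T\left(\frac{h_i^3}{12}+Eh_i+\frac{\eta^2}{h_i}\right)},\tag{18}$$
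where $I_D(h)$ is the Haar average of $\exp\big(\frac1T\mathrm{Tr}[DU\,\mathrm{diag}(h,0)\,U^\dagger]\big)$ over $U\in U(N)$. In particular $|\ln I_D|\le\|D\|\sum_ih_i/T$. The integral (18) is positive and finite, also at $\eta=0$, which shows that (17) converges absolutely. For $D=0$ and $\eta=0$ it is the integral $\mathcal Z_{N,k}$ of Ref. [4].

Second, we write $h$ as a sum of $N$ matrices of rank one. As shown in the End Matter, this gives $\mathcal I_k\propto\tau_k$. In both evaluations the constant is positive and independent of $z$.

This proves (6) for $\eta>0$. By (4) and (18), $\ln\tau_k$ is real analytic up to the real axis. The function $\Gamma_k$ is subharmonic [12], being the decreasing limit of $2^{-n}\langle\ln\|\wedge^k\mathcal M_{2^n}\|\rangle$. Its value at a point is thus the limit of its averages over small discs, so (6) also holds for $\eta=0$. This proves (i).

For determinants of the form (5), the Desnanot–Jacobi identity gives the classical relation [13]
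$$\Delta\ln\tau_k=-4\,\frac{\tau_{k-1}\tau_{k+1}}{\tau_k^2}.\tag{19}$$
The sum in (4) is a divided difference of $|\mathcal A(z-d)|^2$ in $d$. By the Leibniz rule for divided differences, $\tau=\sum_{j=1}^N\overline{u_j(z)}\,v_j(z)$ with entire $u_j,v_j$, even when thresholds coincide. Hence $\tau_N$ is, up to sign, the product of a Wronskian and a conjugate Wronskian, and $\ln\tau_N$ is harmonic for $\eta>0$.

Equation (8) follows from (6) and (7), and equation (9) follows from (19). Applying $\partial_E$ to (19) gives
$$\frac1{2\pi}\Delta\Gamma_k=\rho_k=\frac2T(\gamma_k-\gamma_{k+1})\,n_k\ge0\tag{20}$$
for $k<N$, while $\Delta\Gamma_N=0$.

We next identify $n_k$ as an integrated density. Let $\langle\cdot\rangle_h$ denote the average with the weight in (18). Direct differentiation gives
$$\Delta\ln\tau_k=\frac{\mathrm{Var}\sum_ih_i+4\eta^2\,\mathrm{Var}\sum_ih_i^{-1}}{T^2}-\frac2T\Big\langle\sum_ih_i^{-1}\Big\rangle_h .$$
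With (19), this yields $0<n_k\le\frac1{2\pi}\langle\sum_ih_i^{-1}\rangle_h$. As $E\to-\infty$, all the $h_i$ concentrate near $2\sqrt{-E}$ (see End Matter), so that
$$n_k\to0\quad(\eta>0),\qquad\gamma_k\sim\sqrt{-E}\quad(\eta\ge0).\tag{21}$$
Therefore $n_k=\int_{-\infty}^E\rho_k\,dE'$.

It remains to show that $\rho_k>0$. Put $\delta_k=\gamma_k-\gamma_{k+1}\ge0$ and $\rho_0=\rho_N=0$. By (20),
$$\Delta\delta_k=2\pi(2\rho_k-\rho_{k-1}-\rho_{k+1})\le\frac{8\pi}Tn_k\,\delta_k .$$
By the strong minimum principle, $\delta_k$ is either positive throughout $\eta>0$ or identically zero. In the second case $n_k>0$ would be independent of $E$, contradicting (21). This proves (ii).

In the same way, $\gamma_N$ is nonnegative and not constant, and $\Delta\gamma_N=-2\pi\rho_{N-1}\le0$. Hence $\gamma_N>0$ for $\eta>0$.

*Relation with the density of eigenvalues.—* Define
$$\phi_g=\sum_{k=1}^N\max(\gamma_k,g).\tag{22}$$
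We prove in the End Matter that $\mu_L$ converges to $\mu=\frac1{2\pi}\Delta\phi_g$. This is the Thouless formula of Refs. [7–9] for our continuum model. We now compute this measure.

Each $\gamma_k$ is real analytic on the closed upper half-plane and obeys (21). The level set $\gamma_k=g$ therefore has zero area, and meets the real axis in a discrete set.

Where exactly $k$ exponents exceed $g$, we have $\phi_g=\Gamma_k+(N-k)g$. Off the real axis, (20) then gives the first term of (10), and no density for $k=0$ or $k=N$.

Near a non-real point with $\gamma_k=g$, the gaps are strict, so $\phi_g$ is a smooth function plus $\max(\gamma_k,g)$. If $\nabla\gamma_k\ne0$, the jump of the normal derivative gives the second term of (10). If $\nabla\gamma_k=0$, then $\max(\gamma_k,g)-g=O(r^2)$ at distance $r$. A disc of radius $r$ around such a point has mass $O(r^2)$, locally uniformly. These points form a set of zero area, so they carry no mass.

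On the real axis, $\phi_g$ is locally Lipschitz, so the discrete exceptional set carries no mass. Elsewhere the axis carries the line density $\frac1\pi\partial_\eta\Gamma_k(E+i0)$. By (18),
$$\partial_\eta\ln\tau_k=-\frac{2\eta}T\Big\langle\sum_ih_i^{-1}\Big\rangle_h .$$
For $k<N$ this average is finite at $\eta=0$, so the line density vanishes. For $k=N$ we obtain the last term of (10). That term is the only one present at $g=0$, which identifies $\rho_{\rm H}$.

Finally, let $g>0$. The upper half-plane contains points with $\gamma_N>g$, by (21), and points with $\gamma_1<g$, by (24) below. A path joining them meets a point where $\gamma_k+\gamma_{k+1}=2g$, and this point lies in the $k$th region. This proves (iii).

*Asymptotic behaviors.—* Let $E\to+\infty$ with $N$, $D$ and $y=2\eta\sqrt E/T>0$ fixed. Rescaling $h\to Th/E$ in (18) shows that $E^{Nk-k^2/2}\tau_k$ is a smooth function of $y$ and $1/E$, up to $1/E=0$. By (17), its limit is proportional to
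$$\int dM\,\det(1+M^2)^{-N}e^{iy\,\mathrm{Tr}M}.$$
Each factor $\det(1\pm iM)^{-N}$ is a Fourier transform of $(\det X)^{N-k}e^{-\mathrm{Tr}X}$ on positive matrices. The integral is thus a convolution, proportional to $e^{-ky}p_k(y)$, where
$$p_k(y)=\int_{X>0}dX\,\big[\det X\,\det(X+2y)\big]^{N-k}e^{-\mathrm{Tr}X}\tag{23}$$
is a polynomial of degree $k(N-k)$. This identity also appears in Ref. [14]. We obtain
$$\Gamma_k\simeq\frac T{2E}\Big[Nk-\frac{k^2}2+\frac y2\Big(k-\frac{p_k'}{p_k}\Big)\Big],\qquad\rho_k\to-\frac1{2\pi T}\,\partial_y^2\Big(\frac{y\,p_k'}{p_k}\Big).\tag{24}$$
As $y\to0$, we recover the equally spaced exponents $\frac T{2E}(N-k+\frac12)$. For $N=2$, we have $p_1\propto1+y$ and $\rho_1\to1/[\pi T(1+y)^3]$, in agreement with (11).

The outer edge of the complex spectrum is the curve $\gamma_N=g$. By Heine's formula, $p_{N-1}$ is proportional to the Laguerre polynomial $L^{(1)}_{N-1}(-2y)$. If we next let $N\to\infty$ at fixed $s=\sqrt{8Ny}$, its Bessel asymptotics give
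$$\frac{4E}T\,\gamma_N\to1+\frac{s\,I_2(s)}{2I_1(s)} .\tag{25}$$
In this order of limits, the width of the complex spectrum of a thick wire grows continuously from zero as $g$ passes $T/(4E)$. An abrupt onset was proposed in Ref. [11].

*Discussion and conclusion.—* We have computed the limiting eigenvalue density of the multichannel Hatano–Nelson wire with unitary white noise. The relation (1) concerns the central gap $\gamma_N-\gamma_{N+1}=2\gamma_N$, whose states lie on the real axis. Every other gap obeys (8), and its states fill a region of the complex plane.

Toda equations have appeared before in non-Hermitian random matrix theory, with the number of replicas as the lattice index [15]. Here the index labels the Lyapunov exponents.

The eigenfunctions in the $k$th region are expected to be localized, with decay rates $\gamma_k-g$ on one side and $g-\gamma_{k+1}$ on the other [9]. The left-hand side of (8) would then be the sum of their two inverse localization lengths. We have not proved this statement about eigenfunctions. The orthogonal class, where the gaps may also contain real eigenvalues, is not treated here.

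---

## End Matter

*Solution of the stationary Fokker–Planck equation.—* Let $t_a$ be an orthonormal basis of Hermitian $N\times N$ matrices, so that $\sum_at_a^2=N$. The generator of the process is $\mathcal L=\xi_0+T\sum_a\xi_a^2$, with the vector fields
$$\xi_0(\Psi,\Pi)=\big(\Pi,(D-z)\Psi\big),\qquad\xi_a(\Psi,\Pi)=(0,t_a\Psi).$$
The noise fields are nilpotent, so the Itô and Stratonovich conventions agree.

All these fields preserve $d\mathcal X$ and commute with changes of basis. Moreover $\xi_aG=0$ and $\xi_0\ln\det G=\mathrm{Tr}H$. Hence
$$\mathrm{div}_\lambda\,\xi_a=0,\qquad\mathrm{div}_\lambda\,\xi_0=-2N\,\mathrm{Tr}H .\tag{A1}$$

Put $S=K+K^\dagger$ and $J=S-H^2$. We have $\xi_aH=0$, $\xi_aK=t_aH$ and $\xi_aP=t_aK^\dagger+Kt_a$. Therefore $\xi_aF=\mathrm{Tr}[t_aJ]$, and
$$\sum_a(\xi_aF)^2=\mathrm{Tr}J^2,\qquad\sum_a\xi_a^2F=2N\,\mathrm{Tr}H .\tag{A2}$$

For the drift, (12) gives
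$$
\begin{aligned}
\xi_0H&=J,\\
\xi_0K&=(D-z)H+P-KH,\\
\xi_0P&=(D-z)K^\dagger+K(D-\bar z)-KK^\dagger .
\end{aligned}
$$
The terms of $F$ thus evolve as
$$
\begin{aligned}
\xi_0\mathrm{Tr}P&=\mathrm{Tr}\big[(D-E)S+i\eta(K-K^\dagger)-KK^\dagger\big],\\
\xi_0\tfrac12\mathrm{Tr}[SH]&=\mathrm{Tr}\big[(D-E)H^2+PH-SH^2+\tfrac12S^2\big],\\
\xi_0\mathrm{Tr}\big[\tfrac13H^3+(E-D)H\big]&=\mathrm{Tr}\big[H^2J+(E-D)J\big].
\end{aligned}
$$
Combining them,
$$\xi_0F+\mathrm{Tr}J^2=i\eta\,\mathrm{Tr}[K-K^\dagger]+\mathrm{Re}\,\mathrm{Tr}K^2-\mathrm{Tr}[PH].\tag{A3}$$

Choose a basis with $G=1$. Then $C=\Psi^\dagger\Pi=C_0-i\eta$ with $C_0$ Hermitian, and
$$\mathrm{Tr}K=\mathrm{Tr}\,C,\qquad\mathrm{Tr}K^2=\mathrm{Tr}\,C^2,\qquad\mathrm{Tr}[PH]=\mathrm{Tr}[C^\dagger C].$$
The right-hand side of (A3) equals $2k\eta^2-2k\eta^2=0$. Together with (A1) and (A2), this shows that the adjoint of $\mathcal L$ relative to $\lambda$ satisfies
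$$e^{F/T}\mathcal L^\dagger e^{-F/T}=\frac1T\Big[\xi_0F+\sum_a(\xi_aF)^2\Big]+2N\,\mathrm{Tr}H-\sum_a\xi_a^2F=0 .$$

There is no boundary term. In the basis $G=1$,
$$F=\|\Xi\|^2+\mathrm{Tr}\Big[\frac{H^3}{12}+(E-D)H\Big],\qquad\Xi=\Pi-\tfrac12H\Psi ,\tag{A4}$$
with the Hilbert–Schmidt norm. Since $\mathrm{Tr}P\le2\|\Xi\|^2+\frac12\mathrm{Tr}H^3$, we get $F\ge c\,\mathrm{Tr}[P+H]-c'$ for some $c,c'>0$.

In a basis with $\mathcal X^\dagger\mathcal X=1$, we have $\mathrm{Tr}[P+H]=\mathrm{Tr}\,G^{-1}$. The density $e^{-F/T}(\det G)^{-2N}$ thus vanishes with all its derivatives at the boundary of $\mathcal D$. Extended by zero, it is a smooth solution of the stationary equation on a compact manifold. The measure (14) is therefore finite and stationary.

*Evaluation of the normalization.—* Fixing the basis by $G=1$ gives
$$\int e^{-F/T}d\lambda\propto\int d\Psi\,d\Xi\;\delta(G-1)\,e^{-F/T},$$
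with $F$ given by (A4), $H=\Psi\Psi^\dagger$ and $2i\eta G=\Xi^\dagger\Psi-\Psi^\dagger\Xi$. At fixed $\Psi$, the matrix $\Xi$ is Gaussian and $G$ is linear in it. The average of $e^{-2i\eta\,\mathrm{Tr}[MG]/T}$ over $\Xi$ is $e^{-\mathrm{Tr}[hM^2]/T}$. Fourier inversion at $G=1$ yields (17).

Now put $B=M-h/2$ and $A=B+h$. The exponent in (17) becomes
$$-\frac1T\mathrm{Tr}\Big[\frac{A^3}3+\bar zA-\frac{B^3}3-zB\Big]+\frac1T\sum_{j=1}^Nd_j|v_j|^2 ,$$
where the $v_j^\dagger$ are the rows of $\Psi$, so that $A=B+\sum_jv_jv_j^\dagger$.

We add these terms one at a time, by a standard interlacing argument [16]. Let $b$ and $a$ be the increasingly ordered eigenvalues of $B$ and $B+vv^\dagger$, and let $\mathcal V$ be the Vandermonde determinant. In the eigenbasis of $B$, the components of $v$ satisfy
$$|v^{(j)}|^2=\frac{\prod_i(a_i-b_j)}{\prod_{l\ne j}(b_l-b_j)} .$$
By Cauchy's determinant, the Jacobian of this map is $\mathcal V(a)/\mathcal V(b)$. The interlacing condition has indicator $\det[\mathbf 1_{a_i>b_j}]$, and $|v|^2=\sum_i(a_i-b_i)$. The measure $e^{d|v|^2/T}dv$ is therefore mapped to
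$$\pi^k\,\frac{\mathcal V(a)}{\mathcal V(b)}\,\det[\theta_d(a_i-b_j)]\,da .$$

By Andréief's identity, composing $N$ such kernels replaces $\theta_d$ by $\omega$. Since $dB\propto\mathcal V(b)^2db$, we obtain
$$\mathcal I_k\propto\int da\,db\;\mathcal V(a)\mathcal V(b)\det[\omega(a_i-b_j)]\prod_ie^{-\frac1T\left(\frac{a_i^3}3+\bar za_i-\frac{b_i^3}3-zb_i\right)} .$$
Expanding the three determinants gives $\mathcal I_k\propto\det[m_{ij}]_{0\le i,j<k}$, where
$$m_{ij}=\iint da\,db\;a^ib^j\,\omega(a-b)\,e^{-\frac1T\left(\frac{a^3}3+\bar za-\frac{b^3}3-zb\right)} .$$

These integrals converge absolutely for $i,j\le N-1$, which justifies the expansion. To see this, put $a,b=t\pm h/2$. As $h\to0$, the Gaussian integral over $t$ is $O(h^{-(i+j+1)/2})$, while $\omega(h)=O(h^{N-1})$.

The same substitution gives $m_{00}=\sqrt{\pi T}\,\tau$. Since $m_{ij}=(-T\partial_{\bar z})^i(T\partial_z)^jm_{00}$, we conclude that $\mathcal I_k\propto\tau_k$ with a positive constant.

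*Airy representation.—* Let $q(h)$ be the integrand of (3) with $\omega=1$, and let $f=\int_0^\infty q\,dh$. We need the identity
$$f=\pi^{3/2}T^{1/6}|\mathcal A(z)|^2\qquad(\eta\ge0),\tag{A5}$$
which is, up to its constant, the one-channel factorization of Ref. [3].

For $\eta>0$, differentiating under the integral gives $(T^2\partial_z^2+z)f=-T\int\partial_hq\,dh=0$. Since $f$ is real, it also solves the conjugate equation. It is thus a constant Hermitian form in the two Airy solutions, and is determined by $f$ and $\partial_\eta f$ at $\eta=0^+$.

The two sides of (A5) agree at $\eta=0$, by the classical formula [17]
$$\mathrm{Ai}^2(x)+\mathrm{Bi}^2(x)=\pi^{-3/2}\int_0^\infty t^{-1/2}e^{xt-t^3/12}\,dt .$$
Both have normal derivative $-2\sqrt{\pi/T}$. On the left this follows from $\int_0^\infty h^{-1/2}(1-e^{-\eta^2/(Th)})\,dh=2\eta\sqrt{\pi/T}$, and on the right from the Wronskian $1/\pi$ of Ai and Bi.

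Equation (4) follows, because $\omega(h)=T^{N-1}\sum_je^{d_jh/T}/\prod_{l\ne j}(d_j-d_l)$ for $h>0$.

*Large negative energy.—* Let $E=-\kappa^2$ with $\eta\ge0$ fixed, and use
$$\frac{h^3}{12}-\kappa^2h=\frac{(h-2\kappa)^2(h+4\kappa)}{12}-\frac43\kappa^3 .$$
We drop the last term, which cancels in averages. The remaining factors in (18) are bounded by $e^{c(1+\sum_ih_i)}\prod_ih_i^{-1/2}$. A bound of this form still holds after multiplication by $\sum_ih_i$, or by $\sum_ih_i^{-1}$ if $\eta>0$.

The box $2i\le h_i-2\kappa\le2i+1$ contributes at least $e^{-O(\kappa)}$. The set where some $|h_i-2\kappa|>\varepsilon\kappa$ contributes at most $e^{-\varepsilon^2\kappa^3/(4T)+O(\kappa)}$. Hence $\Gamma_k=\frac12\langle\sum_ih_i\rangle_h\sim k\kappa$, and $\langle\sum_ih_i^{-1}\rangle_h\to0$ for $\eta>0$. This proves (21).

*Convergence of the eigenvalue distribution.—* The function
$$\phi_L(z)=\frac1L\ln\big|\det[e^{gL}-\mathcal M_L(z)]\big|-Ng$$
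is subharmonic, and $\mu_L=\frac1{2\pi}\Delta\phi_L$.

We first show that $\phi_L(z)\to\phi_g(z)$ in probability, at every non-real $z$ where no exponent equals $g$. By symmetry we may take $\eta>0$. Let $k\le N$ be the number of exponents larger than $g$, and expand
$$\det[e^{gL}-\mathcal M_L]=\sum_{j=0}^{2N}(-1)^je^{(2N-j)gL}\,\mathrm{Tr}\wedge^j\mathcal M_L .$$
The $j$th term grows at most at the rate $(2N-j)g+\Gamma_j$, which has a strict maximum at $j=k$. It therefore suffices to prove, for $k\ge1$, that
$$\frac1L\ln\big|\mathrm{Tr}\wedge^k\mathcal M_L\big|\to\Gamma_k\quad\text{in probability.}\tag{A6}$$

Cut the ring in two halves, so that $\wedge^k\mathcal M_L=\Lambda_2\Lambda_1$ with independent, identically distributed factors. Since $\gamma_k>\gamma_{k+1}$, we have in probability
$$\Lambda_i=\|\Lambda_i\|\big[u_iv_i^\dagger+o(1)\big],$$
where $u_i$ and $v_i$ are the top singular vectors, which are unit and decomposable. Thus
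$$\mathrm{Tr}[\Lambda_2\Lambda_1]=\|\Lambda_1\|\,\|\Lambda_2\|\,\big[(v_2^\dagger u_1)(v_1^\dagger u_2)+o(1)\big].$$

Take $w\sim p_{\rm st}$ independent of $\Lambda_1$. The plane $\Lambda_1w$ has law $p_{\rm st}$, by stationarity. By (15), its distance to the plane $u_1$ tends to zero in probability. Since $v_2$ is independent of $u_1$, a second use of (15) gives
$$\lim_{\varepsilon\to0}\ \limsup_{L\to\infty}\ \mathbb P\big(|v_2^\dagger u_1|<\varepsilon\big)=0 .$$
The same holds for $v_1^\dagger u_2$. As $\frac1L\ln\|\Lambda_i\|\to\Gamma_k/2$, this proves (A6).

We also need an upper bound that is uniform in $z$. With $Q(x)=\int_0^xW$, the pair $(\psi,\psi'-Q\psi)$ solves an ordinary linear system with coefficients $O(1+|z|+\|Q\|^2)$. This shows that $\mathcal M_x$ is entire in $z$. By Gronwall's lemma, it also shows that $\sup_{x\le1,\,|z|\le r}\ln\|\mathcal M_x(z)\|$ is integrable for every $r$. By submultiplicativity and the law of large numbers, the $\phi_L$ with $L\ge1$ are almost surely bounded above on each disc, uniformly in $L$.

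The points excluded above have zero area. By Fubini's theorem, every sequence $L\to\infty$ has a subsequence along which, almost surely, $\phi_L\to\phi_g$ almost everywhere.

A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [18]. Along our subsequence, it follows that $\phi_L\to\phi_g$ in $L^1_{\rm loc}$ almost surely. The positive measures $\mu_L$ then converge to $\frac1{2\pi}\Delta\phi_g$ on continuous functions with compact support. Since the initial sequence was arbitrary, the convergence holds in probability.
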